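\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Memory--Sample Separations between Online Filtering\\ and Batch Estimation of ODE Models at High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that online filters with bounded memory can need far more data than batch methods to learn an ODE. We observe the full state at equally spaced times with Gaussian noise of known variance $\sigma^2\to\infty$, fix the target accuracy, and allow any algorithm that keeps $S$ bits between observations. For every compact, invariant, identifiable model, $O(\log\sigma)$ bits and polynomially many observations suffice. The degree of this polynomial can be arbitrarily large even when batch estimation is easy. For each integer $K\ge2$ and each $\delta\in(0,1)$, we construct a smooth ODE, linear in its parameter, on which batch least squares needs $O(\sigma^2\log\sigma)$ observations, while the best one-pass filter needs $\Theta(\sigma^{2K})$ for every memory size from $C\log\sigma$ to $\sigma^{2-\delta}$. With noise and memory polynomial in the dimension, the same construction gives an exponential gap. We also treat identifiable, finely sampled, compact families of periodic orbits whose parameter can change the period without changing the mean, such as Lotka--Volterra. With $R$ passes and $S\ge C\log\sigma$ bits, their sample complexity is $\sigma^2+\sigma^4/(RS)$ up to logarithmic factors.
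\end{abstract}

\section{Introduction}
\label{s:intro}

Methods that learn the states and parameters of an ordinary differential equation (ODE) from noisy data come in two kinds. Batch methods keep the whole record and fit a trajectory to it. Online methods, such as Kalman-type and particle filters, compress the past into a small summary and update it one observation at a time. For linear Gaussian models this compression loses nothing. For nonlinear models, online methods are often seen to fail at noise levels that batch methods tolerate.

Raziperchikolaei and Bhat \cite{RB19} saw this when they compared their batch method, BCD-prox, with the extended Kalman filter (EKF) on the Lotka--Volterra system. The EKF was competitive only for long records with little noise, and they attributed the difference to its being online. This leaves a basic question. Is the loss caused by the approximations in particular filters, so that a better filter would remove it? Or is it forced by processing the data online?

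We show that it is forced. Suppose the noise is Gaussian with large variance $\sigma^2$ and the parameter is wanted to a fixed accuracy. A filter may use any update rule and any amount of computation, but may keep only $S$ bits between observations. We obtain three results.
\begin{enumerate}
\item For each compact, invariant, identifiable model, $O(\log\sigma)$ bits and $\sigma^{O(1)}$ observations suffice (Theorem~\ref{th:poly}).
\item No bound on this exponent follows from the batch complexity. For each $K\ge2$ and $\delta\in(0,1)$ we construct such a model with batch complexity $O(\sigma^2\log\sigma)$ and one-pass complexity $\Theta(\sigma^{2K})$ for all $C\log\sigma\le S\le\sigma^{2-\delta}$ (Theorem~\ref{th:main}). Extra memory thus gains only a constant factor until there is nearly enough to store the batch record. When the dimension $d$ grows, and noise and memory are suitable powers of $d$, the two complexities are $d^{O(1)}$ and more than $2^d$ (Theorem~\ref{th:exp}).
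\item For identifiable, finely sampled oscillators whose period can be changed at a fixed mean, $R$ passes with $S\ge C\log\sigma$ bits need $\sigma^2+\sigma^4/(RS)$ observations, up to logarithms, and this many suffice (Theorem~\ref{th:osc}). Lotka--Volterra is an example. For state estimation, a polynomial gap remains if the mean is merely a Lipschitz function of the frequency (Theorem~\ref{th:filt}).
\end{enumerate}

Earlier theory for dynamical systems mostly concerns individual estimators. Batch estimators are known to be consistent or efficient in several regimes \cite{MMNP15,DG18,PJCB19}, and the noise threshold of batch frequency estimation is classical \cite{RB74}. The EKF can be biased or divergent as a parameter estimator \cite{Ljung79}, and there are lower bounds for restricted classes of linear predictors \cite{RAH26}. Such results do not exclude a better filter. Indeed, for some systems in which the noise drives the dynamics, streaming methods nearly match batch methods \cite{KNJN21}. We know of no earlier separation that covers all bounded-memory filters for a deterministic ODE with measurement noise.

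Lower bounds against all bounded-memory algorithms are known in learning theory. One line of work uses communication arguments \cite{Shamir14,BGMNW16,DS18,DH24}. Section~\ref{s:osc} follows that strategy, and its special case of a pure sinusoid is close to the sparse mean problem of \cite{BGMNW16}. A second line begins with parity learning \cite{Raz19,GKLR21}. It has recently reached the optimal dependence on label noise \cite{LPN26,Labels26} and problems in high-dimensional statistics \cite{HD26}. It assumes independent, identically distributed examples. In our problem the signal is a single deterministic trajectory, sampled at times that the filter knows in advance.

The main tool in Section~\ref{s:sep} comes from pseudorandomness, where bounded independence plus noise is known to fool read-once computations \cite{HLV18,FK18}. The error bound of Forbes and Kelley \cite[Lemma 6.3]{FK18} contains the factor $2^S$, which is too large for our purposes. We combine their decomposition with a level-$k$ inequality in the style of \cite{OD14}. This gives an error polynomial in $S$ and reaches memory sizes close to $\sigma^2$.

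Section~\ref{s:prob} defines the problem and a template-matching algorithm. Section~\ref{s:concept} compares that algorithm with filters based on moments. Section~\ref{s:sep} proves the main separation, and Section~\ref{s:osc} treats oscillators.

\section{Problem and Proposed Solution}
\label{s:prob}

Let $f$ be continuously differentiable, and consider
\begin{equation}
\label{eq:ode}
\dot x(t)=f(x(t),\theta),\qquad x(t)\in\R^d,\quad\theta\in\R^p .
\end{equation}
A \emph{model} is a set of pairs $(x(\cdot),\theta)$ that satisfy \eqref{eq:ode} and a common bound $|x(t)|\le A$. We write $x_i=x(i\Delta)$ and observe
\begin{equation}
\label{eq:obs}
y_i=x_i+\sigma z_i,\qquad i=0,\dots,T-1,
\end{equation}
where the $z_i$ are independent $N(0,I_d)$ vectors. The model, $\Delta$ and $\sigma$ are known.

An \emph{$S$-bit, $R$-pass filter} has a memory $M\in\{0,1\}^S$ and reads $y_0,\dots,y_{T-1}$ in order, $R$ times. At each step it replaces $M$ by a measurable function of $M$ and the current observation. This function may depend on the step, the pass, and a random seed independent of the data. The output $\hat\theta$ is a function of the seed and the final memory. In $b$-bit arithmetic, the EKF is such a filter with $R=1$ and $S=O(b(d+p)^2)$. An ensemble or particle filter with $N$ members has $S=O(bN(d+p))$. Fixed-lag smoothers and recurrent networks are also included.

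An estimator \emph{succeeds} if $|\hat\theta-\theta|\le\eps$ with probability at least $3/4$ for every member of the model. Let $T_{S,R}$ be the least $T$ at which some $S$-bit, $R$-pass filter succeeds, and put $T_S=T_{S,1}$. Let $T_{\rm batch}$ be the least $T$ when memory is unlimited. Unless we say otherwise, positive constants $c,C$ may depend on the model, $\Delta$ and $\eps$, but not on $\sigma,S,R,T$, and all statements are for sufficiently large $\sigma$.

Our upper bounds compare the data with finitely many members of the model, which we call \emph{templates}. On a window of $n$ consecutive observations, write $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$. The score of a template $g$, started at the beginning of the window, is
\begin{equation}
\label{eq:score}
\ell(g)=\frac1n\sum_i\bigl(2\langle y_i,g_i\rangle-|g_i|^2\bigr)=\|x\|_n^2-\|x-g\|_n^2+e(g).
\end{equation}
Here $e(g)$ is centered Gaussian with variance at most $4A^2\sigma^2/n$. If $N$ templates are scored, on the same window or on different ones, a union bound gives
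\begin{equation}
\label{eq:union}
\max_g|e(g)|\le2A\sigma\sqrt{2\log(20N)/n}
\end{equation}
with probability at least $0.9$. Each score is a running sum, so the available memory determines how many templates can be scored at once. This leads to Alg.~\ref{alg}.

\begin{algorithm}[t]
\caption{Template scan}\label{alg}
\textbf{Input:} a window length $n$, a list of groups of templates, and a number $W$ of groups per window.
\begin{algorithmic}[1]
\FOR{each pass, and each successive window of $n$ observations}
\STATE Take the next $W$ groups that have not been scored.
\STATE Accumulate \eqref{eq:score} for every template in these groups.
\STATE Keep only the highest score seen so far and the index of its template.
\ENDFOR
\STATE \textbf{return} the best template $\hat x$ and its parameter $\hat\theta$.
\end{algorithmic}
\end{algorithm}

Batch least squares over the templates is the case in which $n=T$ and all templates are scored together. By \eqref{eq:score} and \eqref{eq:union}, with probability at least $0.9$ it satisfies
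\begin{equation}
\label{eq:ls}
\|\hat x-x\|_T^2\le\min_g\|g-x\|_T^2+4A\sigma\sqrt{2\log(20N)/T}.
\end{equation}

Finite precision causes no difficulty. With probability at least $0.99$, every $|y_i|$ is at most $A+10\sigma\sqrt{dT}$. All our filters use $T\le\sigma^{O(1)}$ and compute averages of polynomials in the observations, with bounded degree and coefficients of size $\sigma^{O(1)}$. On that event, keeping $O(\log\sigma)$ bits per stored number changes each average by at most $1/\sigma$. We use this fact without further comment.

\section{Conceptual Comparison with Moment Filters}
\label{s:concept}

Alg.~\ref{alg} learns the parameter by finding the trajectory. A filter can instead ignore the states and average a function of the data whose expectation reveals $\theta$. We call this a \emph{moment filter}. The classical Hermite correction for measurement error \cite{Stef89} shows that such filters exist very generally.

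Call a model \emph{compact and invariant} if it consists of the solutions with $(x(0),\theta)$ in a compact, forward invariant set. Call it \emph{identifiable} if any two members with the same sequence $(x_i)_{i\ge0}$ have the same parameter.

\begin{theorem}
\label{th:poly}
For every compact, invariant, identifiable model and every $\eps>0$, there is an integer $K$ such that $T_S\le C\sigma^{2K}$ whenever $S\ge C\log\sigma$.
\end{theorem}

\begin{proof}
Consider the pairs of members whose first $n$ samples agree and whose parameters differ by at least $\eps/4$. These sets are compact, decrease with $n$, and have empty intersection. Hence one of them is empty, and we fix that $n$. By compactness again, there is $\gamma>0$ such that two members whose vectors $(x_0,\dots,x_{n-1})$ are within $\gamma$ have parameters within $\eps/4$.

Cover these vectors by finitely many balls of radius $\gamma$ centered at members. Average the parameters of the centers with a partition of unity. The result is a continuous function of $(x_0,\dots,x_{n-1})$ that is within $\eps/4$ of $\theta$. By the Weierstrass theorem, some polynomial map $Q$, of degree at most $K\ge1$, is within $\eps/2$ of $\theta$.

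In each monomial of $Q$, replace each power $x^a$ of a scalar coordinate by $\sigma^a\mathrm{He}_a(y/\sigma)$, where $\mathrm{He}_a$ is the monic Hermite polynomial. This gives an unbiased estimator of $Q$ with variance $O(\sigma^{2K})$. Average it over $\lfloor T/n\rfloor$ disjoint windows. The terms are independent, and by invariance each has mean within $\eps/2$ of $\theta$. Chebyshev's inequality gives the claim, and only $O(1)$ numbers are stored.
\end{proof}

The two approaches pay for noise differently. A moment filter pays a factor $\sigma^2$ for each degree of $Q$. By \eqref{eq:ls}, least squares pays that factor only once, times the logarithm of the number of templates. \emph{The question is therefore whether a filter with small memory can also find the trajectory first.} We now construct a model in which it cannot, and in which a moment filter is optimal.

\section{Separation}
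\label{s:sep}

Fix integers $D,K\ge2$, a step $\Delta\in(0,1]$, and an accuracy $\eps\in(0,1)$.

\paragraph{The system.}
For a real polynomial $P(j)=\sum_{l=0}^{D-1}a_lj^l$ and a parameter $\theta\in[-1,1]$, define
\[
u_j=e^{2\pi\ii P(j)},\qquad \xi_j=(u_j,\theta u_j^{K-1})\in\mathbb C^2=\R^4,\qquad j\in\mathbb Z .
\]
The $D$th difference of $P$ vanishes. Thus $P(j+D)$ and $P(j-1)$ are fixed integer combinations of $P(j),\dots,P(j+D-1)$. It follows that there are monomials $F_\pm$ in $D$ complex variables and their conjugates, independent of $P$, such that
\[
u_{j+D}=F_+(u_j,\dots,u_{j+D-1}),\qquad u_{j-1}=F_-(u_j,\dots,u_{j+D-1}).
\]

We turn this recursion into an ODE by using a clock, a familiar device for simulating maps by flows \cite{Bran95}. The state consists of a clock $\chi\in\mathbb C$ and $D+1$ registers $(w_r,v_r)\in\mathbb C^2$, indexed modulo $D+1$. Its real dimension is $d=4D+6$.

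Fix a smooth function $b\ge0$ with compact support in $(0,1)$ and integral one. Let $b_r$ be a smooth function on $\mathbb C$ whose value at $e^{2\pi\ii t/(D+1)}$ is $b(t-\lfloor t\rfloor)$ if $\lfloor t\rfloor\equiv r$, and zero otherwise. Writing $F_\pm^r=F_\pm(w_r,\dots,w_{r+D-1})$, we set
\begin{equation}
\label{eq:system}
\begin{aligned}
\dot\chi&=2\pi\ii\,\chi/(D+1),\\
\dot w_{r-1}&=b_r(\chi)\,\bigl(F_+^r-F_-^r\bigr),\\
\dot v_{r-1}&=\theta\,b_r(\chi)\,\bigl((F_+^r)^{K-1}-(F_-^r)^{K-1}\bigr).
\end{aligned}
\end{equation}
This is a $C^\infty$ vector field of the form $f_0(x)+\theta f_1(x)$.

Each pair $(P,\theta)$ gives a solution with $\chi(t)=e^{2\pi\ii t/(D+1)}$, as follows. For $t\in[j,j+1)$, the registers $j,\dots,j+D-1$ are \emph{idle} and hold $\xi_j,\dots,\xi_{j+D-1}$. The remaining register holds
\begin{equation}
\label{eq:active}
(1-\bar b(t-j))\,\xi_{j-1}+\bar b(t-j)\,\xi_{j+D},\qquad \bar b(s)=\int_0^sb .
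\end{equation}
Substitution verifies \eqref{eq:system}. Let $\mathcal M_{D,K}$ consist of these solutions and their time shifts. A shift by $D+1$ only changes $P$. Hence the model is parametrized by $\theta\in[-1,1]$, a shift $\tau\in[0,D+1]$, and $a\in[0,1]^D$. It is compact and invariant, with $A^2=2D+3$.

An idle register satisfies $|w_r|=1$ and $\theta=v_r\bar w_r^{K-1}$. There are at least three registers, so any two states $x,x'$ of the model have an idle register in common. Therefore
\begin{equation}
\label{eq:lip}
|\theta-\theta'|\le K|x-x'| .
\end{equation}
In particular, the model is identifiable.

\paragraph{Upper bounds.}
The first $T$ samples involve only indices $|j|\le T+2D+1$. Each sample is a Lipschitz function of the $D+2$ numbers $(\theta,\tau,a)$, with constant at most an absolute multiple of $KD^2(T+2D+1)^D$. A grid therefore gives templates that approximate every member within $\eps/(2K)$, with $\log N=O(D^2\log(DKT/\eps))$.

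By \eqref{eq:lip}, least squares succeeds once the right side of \eqref{eq:ls} is at most $\eps^2/K^2$. For $\sigma\ge1$ this gives
\begin{equation}
\label{eq:batch}
T_{\rm batch}\le C_\eps D^3K^4\sigma^2\log(DK\sigma),
\end{equation}
where $C_\eps$ depends only on $\eps$. For fixed $D$ and $K$, the number of templates is polynomial in $\sigma$, and the record fits in $O(\sigma^2\log^2\sigma)$ bits.

Next we give a moment filter for fixed $D$ and $K$. First, multiply the clock observation at time $t$ by $e^{-2\pi\ii t/(D+1)}$ and average $O(\sigma^2)$ such terms. With probability at least $0.95$, this determines $\tau$ within $1/4$, modulo $D+1$. At every later sample we can then name an idle register. If $Y^w,Y^v$ are its observed entries, rotation invariance of the noise gives
\[
\E\,\mathrm{Re}\bigl(Y^v\,\overline{Y^w}^{\,K-1}\bigr)=\theta .
\]
The variance of this statistic is $O(\sigma^{2K})$. Averaging it shows that
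\begin{equation}
\label{eq:onlineupper}
T_S\le C\sigma^{2K}\qquad\text{for }S\ge C\log\sigma .
\end{equation}

\paragraph{Limited independence.}
For the lower bound, choose $a_0,\dots,a_{D-1}$ independently and uniformly from $[0,1]$. As in Joffe's construction \cite{Joffe74}, any $D$ of the $u_j$ are then independent and uniform on the circle. To see this, take distinct $j_1,\dots,j_D$ and integers $n_1,\dots,n_D$ that are not all zero. The Vandermonde matrix is nonsingular, so $\sum_mn_mj_m^l\ne0$ for some $l<D$. Hence $\E\prod_mu_{j_m}^{n_m}=0$.

We show that, through a very noisy channel, a one-pass algorithm cannot distinguish this sequence from a fully independent one. We use the following inequality of Rio \cite[Proposition 2.1]{Rio09}: if $q\ge2$ and $\E[Y\mid X]=0$, then
\begin{equation}
\label{eq:rio}
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
\end{equation}

\begin{lemma}
\label{lem:fool}
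Let $k\ge1$, and let $u_1,\dots,u_J$ be $2k$-wise independent with common law $\lambda$. Given these variables, draw letters $\eta_j$ independently from a finite alphabet, with
\[
\Pr(\eta_j=a\mid u_j)=\mu(a)\bigl(1+g(u_j,a)\bigr).
\]
Here $\mu$ is the marginal law of a letter, letters of probability zero are discarded, and $|g|\le\rho$. If $F(\eta)\in[0,1]$ is computed in one pass with $S$ bits of memory, then
\[
|\E F-\E_\mu F|\le2J\bigl(\rho^2(S+1)\bigr)^{k/2},
\]
where $\E_\mu$ denotes expectation over independent letters with law $\mu$.
\end{lemma}

\begin{proof}
By fixing the seed, we may assume that the algorithm is deterministic. The function $g$ has mean zero in its first argument under $\lambda$, and in its second under $\mu$. Put $g_j=g(u_j,\eta_j)$ and $g_\alpha=\prod_{j\in\alpha}g_j$. Following \cite{FK18}, group the sets of size at least $k$ by their $k$th smallest element:
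\begin{equation}
\label{eq:fk}
\prod_{j=1}^J(1+g_j)=\sum_{|\alpha|<k}g_\alpha+\sum_{t=k}^J\Bigl(\sum_{|\alpha|=k,\ \max\alpha=t}g_\alpha\Bigr)\prod_{j>t}(1+g_j).
\end{equation}
Multiply by $F$, apply $\E_\mu$ with $u$ fixed, and then average over $u$. The left side gives $\E F$, and the first sum gives $\E_\mu F$.

Fix $t$, and let $E_s$ be the event that the memory equals $s$ after $t$ letters. We can write $F=\sum_s1_{E_s}G_s$, where $G_s\in[0,1]$ depends only on later letters. For each $u$, the number $\E_\mu[G_s\prod_{j>t}(1+g_j)]$ lies in $[0,1]$. Thus the $t$th term of \eqref{eq:fk} contributes at most $\sum_s\E|H_s(u)|$ in absolute value, where
\[
H_s=\sum_{|\alpha|=k,\ \max\alpha=t}H_{s,\alpha},\qquad H_{s,\alpha}(u)=\E_\mu[1_{E_s}g_\alpha].
\]
The function $H_{s,\alpha}$ depends only on $(u_j)_{j\in\alpha}$ and has mean zero in each of these variables. By $2k$-wise independence,
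\[
h_s^2:=\E H_s^2=\sum_\alpha\|H_{s,\alpha}\|_{L^2(\lambda^J)}^2 .
\]

To bound $h_s$, define $\Phi_\alpha(\eta)=\int H_{s,\alpha}\,g_\alpha\,d\lambda^J$. Then
\begin{equation}
\label{eq:dual}
h_s^2=\E_\mu\Bigl[1_{E_s}\sum_\alpha\Phi_\alpha\Bigr],\qquad \|\Phi_\alpha\|_\infty\le\rho^k\|H_{s,\alpha}\|_{L^2(\lambda^J)}.
\end{equation}
Each $\Phi_\alpha$ depends only on $(\eta_j)_{j\in\alpha}$ and has mean zero in each of these variables. Every family with this property, indexed by arbitrary subsets $\alpha$, satisfies
\begin{equation}
\label{eq:hyper}
\Bigl\|\sum_\alpha\Phi_\alpha\Bigr\|_{L^q(\mu^J)}^2\le\sum_\alpha(q-1)^{|\alpha|}\|\Phi_\alpha\|_\infty^2,\qquad q\ge2 .
\end{equation}
This follows by induction on $J$. Apply \eqref{eq:rio} with $X$ the sum over $\alpha\not\ni J$ and $Y$ the sum over $\alpha\ni J$. Then use the induction hypothesis for $X$, and for $Y$ at each fixed value of $\eta_J$.

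H\"older's inequality, \eqref{eq:dual} and \eqref{eq:hyper} now give
\[
h_s\le\mu^J(E_s)^{1-1/q}\,(q-1)^{k/2}\rho^k .
\]
The events $E_s$ form a partition with at most $2^S$ parts, so $\sum_s\mu^J(E_s)^{1-1/q}\le2^{S/q}$. Take $q=S+2$ and sum over $t$.
\end{proof}

\paragraph{From letters to observations.}
Lemma~\ref{lem:fool} does not apply directly to \eqref{eq:obs}. The observations are real vectors, and each $\xi_j$ stays in a register for many samples. The next lemma deals with both points.

\begin{lemma}
\label{lem:reduce}
Put $J=T+D+1$ and $k=\lfloor D/2\rfloor$. If an $S$-bit, one-pass filter succeeds on $\mathcal M_{D,K}$ with $T$ observations, then, for an absolute constant $C$,
\begin{equation}
\label{eq:key}
\frac1{10}\le J\left(\frac{CD\,(S+D\log J)\log J}{\Delta\sigma^2}\right)^{k/2}+\sqrt J\left(\frac{CD}{\Delta\sigma^2}\right)^{K/2}.
\end{equation}
\end{lemma}

\begin{proof}
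Take $\tau=0$, a random polynomial $P$ as above, and $\theta=\pm1$. Since $\eps<1$, the probabilities of the event $\{\hat\theta>0\}$ under these two parameters differ by at least $1/2$.

\emph{Step 1: one noisy copy of each $\xi_j$.} The clock is now known. The register values at all sample times have the form $\Lambda\xi$, where $\xi$ lists the $J$ vectors $\xi_{-1},\dots,\xi_{T+D-1}$. The matrix $\Lambda$ is nonnegative and does not depend on $(P,\theta)$. By \eqref{eq:active}, its row sums are one. Each $\xi_j$ is present during a time interval of length $D+2$, so the column sums are at most $\beta=(D+3)/\Delta$. Hence $\|\Lambda\|^2\le\beta$.

Put $\nu=\sigma/\sqrt{2\beta}$ and $\omega_j=\xi_j+\nu\zeta_j$, where the $\zeta_j$ are independent $N(0,I_4)$ vectors. The register observations have the same law as $\Lambda\omega+z'$, where $z'$ is an independent centered Gaussian vector with covariance
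\[
\Sigma=\sigma^2I-\nu^2\Lambda\Lambda^{\top}\succeq\tfrac12\sigma^2I .
\]
Let $L=4\log(400J)$. We may assume that $\nu\ge6\sqrt L$, since otherwise the first term of \eqref{eq:key} exceeds one for large $C$.

\emph{Step 2: a finite alphabet.} If $|\omega_j|\le2\nu\sqrt L$, let $\eta_j$ be the nearest point to $\omega_j$ in a cubic grid of mesh $\nu/(50\sqrt J)$. Otherwise let $\eta_j$ be a separate overflow letter, with numerical value zero. There are at most $J^C$ letters. Since $\Pr(|\zeta_j|^2>L)\le4e^{-L/4}$, the probability of any overflow is at most $1/100$.

If there is no overflow, then $|\omega-\eta|\le\nu/50$. The total variation distance between $N(\Lambda\omega,\Sigma)$ and $N(\Lambda\eta,\Sigma)$ is then at most
\[
\tfrac12|\Sigma^{-1/2}\Lambda(\omega-\eta)|\le|\omega-\eta|/(2\nu)\le1/100 .
\]
Running the filter on $\Lambda\eta+z'$ therefore changes each of the two probabilities by at most $2/100$.

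Fix $z'$, the clock noise, and the seed. The samples at times in $[j,j+1)$ are now functions of $\eta_{j-1},\dots,\eta_{j+D}$. By storing the last $D+1$ letters, we can compute $1\{\hat\theta>0\}$ in one pass over $\eta$ with $S'\le S+CD\log J$ bits. This algorithm is the same for both values of $\theta$.

\emph{Step 3: passing to independent phases.} All possible values $\xi,\xi'$ of $\xi_j$ have norm $\sqrt2$. Hence the overflow probability does not depend on $u_j$. At a point $\omega$ with $|\omega|\le2\nu\sqrt L$, the logarithm of the ratio of two conditional densities satisfies
\[
|\langle\omega,\xi-\xi'\rangle|/\nu^2\le6\sqrt L/\nu\le1 .
\]
Thus Lemma~\ref{lem:fool} applies with $\rho=12\sqrt L/\nu$. For each $\theta$, replacing the $u_j$ by fully independent uniform phases changes the probability by at most $2J(\rho^2(S'+1))^{k/2}$.

\emph{Step 4: the independent problem.} We finish with the standard moment comparison for Gaussian mixtures, used for example in \cite{BNR20}. Let $\xi_\pm=(u,v)$, where $u$ is uniform and $v=\pm u^{K-1}$. A monomial $u^a\bar u^{a'}v^e\bar v^{e'}$ with $e=e'$ does not depend on the sign. If $e\ne e'$, its mean vanishes unless $|a-a'|\ge K-1$. So $\xi_+$ and $\xi_-$ have the same moments of every order below $K$.

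Let $q_\pm$ be the density of $\xi_\pm+\nu\zeta$, and let $\varphi$ be the density of $\nu\zeta$. Since $\E\xi_-=0$, Jensen's inequality gives $q_-\ge e^{-1/\nu^2}\varphi$. Expanding the identity $\int\varphi(\cdot-\xi)\varphi(\cdot-\xi')/\varphi=e^{\langle\xi,\xi'\rangle/\nu^2}$ in a power series, we obtain
\[
\int\frac{(q_+-q_-)^2}{q_-}\le e^{1/\nu^2}\sum_{l\ge K}\frac{\|\E\xi_+^{\otimes l}-\E\xi_-^{\otimes l}\|^2}{l!\,\nu^{2l}}\le5\Bigl(\frac2{\nu^2}\Bigr)^K .
\]
The last step uses that each squared norm is at most $4\cdot2^l$. The left side bounds $\KL(q_+\|q_-)$. By Pinsker's inequality, the laws of $J$ independent copies are within $2\sqrt J(2/\nu^2)^{K/2}$ in total variation.

Combining the four steps,
\[
\tfrac12\le\tfrac4{100}+4J\bigl(\rho^2(S'+1)\bigr)^{k/2}+2\sqrt J\,(2/\nu^2)^{K/2}.
\]
Substituting the values of $\rho$, $\nu$ and $S'$ gives \eqref{eq:key}.
\end{proof}

We can now state the main result.

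\begin{theorem}
\label{th:main}
Let $K\ge2$ be an integer, let $\delta,\eps\in(0,1)$, and let $\Delta\in(0,1]$. Take an even integer $D>8K/\delta$. On the model $\mathcal M_{D,K}$, for all sufficiently large $\sigma$,
\[
c\,\sigma^{2K}\le T_S\le C\sigma^{2K}\qquad\text{whenever}\quad C\log\sigma\le S\le\sigma^{2-\delta},
\]
whereas
\[
T_{\rm batch}\le T_S\le C\sigma^2\log\sigma\qquad\text{whenever}\quad S\ge C\sigma^2\log^2\sigma .
\]
\end{theorem}

\begin{proof}
The upper bounds are \eqref{eq:onlineupper} and \eqref{eq:batch}, with the record stored in the second case. Suppose $S\le\sigma^{2-\delta}$ and $T\le c\sigma^{2K}$. The first term of \eqref{eq:key} is $O(\sigma^{2K-\delta D/4}(\log\sigma)^{D/4})$, which tends to zero. The second is at most $C\sqrt c+o(1)$. For small $c$ this contradicts \eqref{eq:key}.
\end{proof}

Since \eqref{eq:batch} and \eqref{eq:key} are explicit in $D$ and $K$, we can also let the dimension grow.

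\begin{theorem}
\label{th:exp}
Fix $a\ge2$, $\eps\in(0,1)$ and $\Delta\in(0,1]$. Consider $\mathcal M_{D,D}$, of dimension $d=4D+6$, with noise variance $\sigma^2=d^{a+3}$. For all sufficiently large $D$, we have $T_{\rm batch}\le d^{a+11}$, while $T_S>2^d$ for every $S\le d^a$.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:batch}. If $T\le2^d$, then $\log J=O(d)$, and both expressions in large parentheses in \eqref{eq:key} are $O(1/d)$. Both exponents are at least a constant times $d$. Hence the right side of \eqref{eq:key} tends to zero.
\end{proof}

Both lower bounds also apply to state estimation. Suppose a filter estimates the last state within $1/(4K)$. Replace its estimate by the nearest state of the model. By \eqref{eq:lip}, this determines $\theta$ within $1/2$.

\section{Oscillators}
\label{s:osc}

The system \eqref{eq:system} was designed to be hard. We now show that a polynomial gap also occurs in ordinary oscillating systems, and we measure how much repeated passes help.

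A \emph{family of oscillators} is a compact set of triples $(\psi,\omega,\theta)$ such that $\psi(\omega t)$ solves \eqref{eq:ode}. Here $\omega>0$, and $\psi$ is a $2\pi$-periodic function, with the uniform norm. The model consists of the solutions $\psi(\omega t+\phi)$ for all phases $\phi$. Since $\psi'=f(\psi,\theta)/\omega$, the waveforms are uniformly bounded and uniformly Lipschitz. We use three conditions.
\begin{itemize}
\item[(I)] Members that agree on $[0,1]$ have the same parameter.
\item[(V)] The family contains a continuous curve $(\psi_\omega,\omega,\theta_\omega)$, with $\omega$ ranging over a compact interval $I$ of positive length. Each $\psi_\omega$ is nonconstant, and its mean $m(\omega)$ is Lipschitz in $\omega$.
\item[(V$_0$)] Condition (V) holds with $m(\omega)$ constant and $\theta_\omega$ not constant.
\end{itemize}

\paragraph{Lotka--Volterra model.}
Consider
\[
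\dot x^{(0)}=\theta_0x^{(0)}-\theta_1x^{(0)}x^{(1)},\qquad \dot x^{(1)}=\theta_2x^{(0)}x^{(1)}-\theta_3x^{(1)} .
\]
Take any compact set of positive pairs $(x(0),\theta)$ that has nonempty interior and contains no equilibrium. The orbits are periodic, and their periods and waveforms vary continuously. They therefore form a family of oscillators.

Multiplying $\theta$ by a scalar changes the frequency and preserves the waveform, which gives (V$_0$). Neither coordinate is constant on an interval. Hence the identities $\dot x^{(0)}/x^{(0)}=\theta_0-\theta_1x^{(1)}$ and $\dot x^{(1)}/x^{(1)}=\theta_2x^{(0)}-\theta_3$ determine $\theta$, which gives (I).

\paragraph{A bound for several passes.}
The next lemma uses the reduction from memory to communication found in \cite{Shamir14,DS18,DH24}. It requires only bounds on the amplitude and the second moments of the signal. We use Talagrand's inequality \cite{Tal96}: a random vector $Z$ with law $Q$ can be coupled to $Z'\sim N(0,I)$ so that $\E|Z-Z'|^2\le2\KL(Q\|N(0,I))$.

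\begin{lemma}
\label{lem:comm}
Let $x=(x_0,\dots,x_{T-1})$ be random, with $|x_i|\le A$ and $\E\langle a,x\rangle^2\le\kappa|a|^2$ for all $a\in\R^{dT}$. Let $P_x$ be the law of the seed and final memory of an $S$-bit, $R$-pass filter run on $x+\sigma z$. If $T\le\sigma^4$ and $\sigma$ is large in terms of $A$, then
\[
\E_x\KL(P_0\|P_x)\le\frac{2\kappa RS}{\sigma^2}\Bigl(1+\frac{40A^2T\log\sigma}{\sigma^2}\Bigr)+\frac C\sigma,
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
It suffices to treat a fixed seed. Put $L=20\log\sigma$ and cut the record into blocks of length $\lfloor\sigma^2/(A^2L)\rfloor$, the last possibly shorter. Their number $B$ is at most $1+2A^2LT/\sigma^2$. Let $Z_l$ and $a_l$ be the data and the signal in block $l$, divided by $\sigma$. Then $|a_l|^2\le1/L$.

Let $\Pi$ list the memory at the end of every block in every pass. It takes at most $2^{BRS}$ values and determines the final memory. By data processing, we may let $P_x$ denote the law of $\Pi$. Expectations below are under pure noise, with $x$ fixed.

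A value of $\Pi$ occurs exactly when every block maps its prescribed incoming states to its prescribed outgoing states. This event is a product set over the blocks. Consequently
\[
\frac{P_x(\Pi)}{P_0(\Pi)}=\prod_lr_l,\qquad r_l=\E[e^{U_l}\mid\Pi],\qquad U_l=\langle a_l,Z_l\rangle-\tfrac12|a_l|^2 .
\]
Since $\E r_l=1$, we get
\[
\KL(P_0\|P_x)=\sum_l\E\Psi(r_l,1),\qquad \Psi(r,s)=r-s-s\log(r/s).
\]

Conditionally on $\Pi$, the law of $Z=(Z_l)$ has relative entropy $\log(1/P_0(\Pi))$ with respect to $N(0,I)$. Apply Talagrand's inequality to each conditional law. This produces a standard Gaussian vector $Z'$, independent of $\Pi$, with
\begin{equation}
\label{eq:couple}
\E|Z-Z'|^2\le2BRS\log2 .
\end{equation}
The coupling does not depend on $x$. Define $U_l'$ from $Z_l'$ as $U_l$ was defined from $Z_l$, so that $\E[e^{U_l'}\mid\Pi]=1$. The function $\Psi$ is jointly convex. Jensen's inequality and Taylor's formula give
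\[
\E\Psi(r_l,1)\le\E\Psi(e^{U_l},e^{U_l'})\le\tfrac12\E\bigl[e^{\max(U_l,U_l')}(U_l-U_l')^2\bigr].
\]

Both $U_l$ and $U_l'$ are Gaussian, with mean $-|a_l|^2/2$ and variance $|a_l|^2\le1/L$. The event $\max(U_l,U_l')>1$ therefore has probability at most $2\sigma^{-10}$. By the Cauchy--Schwarz inequality, it contributes at most $C\sigma^{-5}$. Its complement contributes at most $(e/2)\E\langle a_l,Z_l-Z_l'\rangle^2$. After averaging over $x$, this is at most $(e\kappa/2\sigma^2)\E|Z_l-Z_l'|^2$. Sum over $l$ and use \eqref{eq:couple}, $B\le\sigma^4$, and $e\log2<2$.
\end{proof}

\paragraph{An unknown frequency.}
Assume (V). Choose $\omega$ uniformly from a subinterval of $I$ of length $h$, and choose an independent uniform phase $\phi$. Put $\tilde x_i=\psi_\omega(\omega i\Delta+\phi)-m(\omega)$.

For $a\in\R^{dT}$, let $\hat a(\alpha)=\sum_ja_je^{\ii j\alpha}$. The $n$th Fourier coefficient of $\psi_\omega$ is $O(1/|n|)$, uniformly in $\omega$. Parseval's identity in $\phi$ gives
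\[
\E_\phi\langle a,\tilde x\rangle^2\le C\sum_{n\ne0}n^{-2}|\hat a(n\omega\Delta)|^2 .
\]
The integral of $|\hat a|^2$ over one period is $2\pi|a|^2$. Its mean over an interval of length $|n|h\Delta$ is thus at most $(1+2\pi/(h\Delta))|a|^2$. Averaging over $\omega$ yields
\begin{equation}
\label{eq:kappa}
\E\langle a,\tilde x\rangle^2\le(C/h)\,|a|^2 .
\end{equation}
This leads to the following tradeoff.

\begin{theorem}
\label{th:osc}
Consider a family of oscillators, and let $\sigma$ be sufficiently large.
\begin{itemize}
\item[(a)] Under {\rm(V$_0$)}, for every $\Delta>0$ and every sufficiently small $\eps$,
\[
T_{S,R}\ge c\Bigl(\sigma^2+\frac{\sigma^4}{RS\log\sigma}\Bigr)\qquad\text{for all }R,S\ge1 .
\]
\item[(b)] Under {\rm(I)}, for every $\eps>0$ there is $\Delta_0>0$ such that, for each $\Delta\le\Delta_0$,
\[
T_{S,R}\le C\Bigl(\sigma^2\log\sigma+\frac{\sigma^4\log^3\sigma}{RS}\Bigr)\qquad\text{for all }R\ge1,\ S\ge C\log\sigma .
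\]
In particular, $T_{\rm batch}\le C\sigma^2\log\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Subtract the common mean from the data. Choose two subintervals of $I$ whose parameter sets are more than $2\eps$ apart. On each, use the random frequency and phase described above. The two resulting output laws of a successful filter are at total variation distance at least $1/2$. One of them is therefore at distance at least $1/4$ from the output law under pure noise. By Pinsker's and Jensen's inequalities, $\E_x\KL(P_0\|P_x)\ge1/8$ for that subinterval.

The relative entropy of the entire record is at most $CT/\sigma^2$, so $T\ge c\sigma^2$. If $T>\sigma^4$, we are done. Otherwise Lemma~\ref{lem:comm} and \eqref{eq:kappa} give
\[
\frac18\le\frac{CRST\log\sigma}{\sigma^4}+\frac C\sigma .
\]

(b) Fix a small $\gamma>0$. Divide the family into $N_0=O(n)$ cells, within each of which $\psi$ varies by at most $\gamma$ and $\omega$ by at most $\gamma/(n\Delta)$. Choose one triple from each nonempty cell. Form a group of templates from it by letting the phase range over a $\gamma$-net of the circle. On every window of length $n$, the group from the true cell contains a template uniformly within $C_0\gamma$ of the true solution. Here and below, $C_0$ depends only on the family.

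Run Alg.~\ref{alg}. On every window, $\|x\|_n^2$ is within $C_0(\Delta+1/(n\Delta))$ of the mean of $|x|^2$ over a period. By \eqref{eq:score} and \eqref{eq:union}, with probability at least $3/4$ the winning template satisfies, on its own window,
\[
\|x-\hat x\|_n^2\le C_0\Bigl(\gamma^2+\Delta+\frac1{n\Delta}\Bigr)+C\sigma\sqrt{\frac{\log n}n}+\frac2\sigma .
\]
The function $|x-\hat x|^2$ is $C_0$-Lipschitz in time. Its time average over the window thus exceeds this bound by at most $C_0\Delta$. When $n\Delta\ge1$, its integral over some unit subinterval is at most twice that average.

The model is invariant under time shifts. By compactness and (I), there is $\gamma_0>0$ such that $\int_0^1|x-x'|^2\,dt\le\gamma_0$ implies $|\theta-\theta'|\le\eps$. Choose $\gamma$ and $\Delta_0$ small in terms of $\gamma_0$, and take $n=\lceil C\sigma^2\log\sigma\rceil$ with $C$ large. Then the scan succeeds.

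A group needs $O(\log\sigma)$ bits, so we can take $W\ge cS/\log\sigma$. All groups are scored once $T=n\lceil N_0/(WR)\rceil$, which is the stated bound.
\end{proof}

For finely sampled Lotka--Volterra data, Theorem~\ref{th:osc} says that a batch method tolerates noise variance of order $T$, up to logarithms. The best one-pass filter with polylogarithmic memory tolerates only order $\sqrt T$. To match the batch sample size up to logarithms, a particle filter with logarithmic precision needs, again up to logarithms, as many particles as there are observations.

\paragraph{State estimation when the mean varies.}
Some condition like (V$_0$) is needed in Theorem~\ref{th:osc}(a). If the mean determines $\theta$, a running average can estimate it. Estimating the states, however, still requires the frequency to high precision. Under (V), let $V>0$ be the smallest variance of $\psi_\omega$ over a period, for $\omega\in I$.

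\begin{theorem}
\label{th:filt}
Consider a family of oscillators satisfying {\rm(V)}. Fix $\Delta,\eps>0$, and let $\sigma$ be sufficiently large. If $T\ge C\sigma^2\log\sigma$, batch least squares gives $\|\hat x-x\|_T\le\eps$ with probability at least $3/4$. On the other hand, suppose that
\[
T\le c\,\sigma^{10/3}/(RS\log\sigma)^{2/3},
\]
and that each $\hat x_i$ is a function of the seed and of the memory of an $S$-bit, $R$-pass filter at some prescribed step. Then $\E\|\hat x-x\|_T^2\ge V/2$ for some member of the model.
\end{theorem}

\begin{proof}
For the first claim, use the $O(T)$ templates from the previous proof with $n=T$, and apply \eqref{eq:ls}.

For the second, project each $\hat x_i$ onto the ball of radius $A$. This cannot increase the squared error, which is then at most $4A^2$. Choose $\omega$ uniformly from a subinterval of $I$ of length $h$ containing a fixed point $\omega_0$, and choose $\phi$ uniformly. Call the data $m(\omega_0)+\sigma z_i$ the \emph{null data}. Under the null data, $\hat x_i$ is independent of $\phi$, so its mean squared error is at least $V$. It is enough to show that the laws of $\hat x_i$ under the true and null data are within $V/(8A^2)$ in total variation, on average over $(\omega,\phi)$.

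If $T\le c_1\sigma^2$ with $c_1$ small, this holds for the entire record, with $h=|I|$. Otherwise take $h=c_2\sigma/\sqrt T$, which is at most $|I|$ when $c_2$ is small. Replacing $m(\omega)$ by $m(\omega_0)$ changes the law of the record by at most $Ch\sqrt T/\sigma=Cc_2$ in total variation.

Now apply Lemma~\ref{lem:comm} and \eqref{eq:kappa} to the filter that stops updating at the step prescribed for $\hat x_i$. The remaining average relative entropy is at most
\[
\frac{CRS\,T^{3/2}\log\sigma}{c_2\,\sigma^5}+\frac C\sigma\le\frac{Cc^{3/2}}{c_2}+\frac C\sigma .
\]
Choose $c_2$ small, then $c$ small, and use Pinsker's inequality.
\end{proof}

\paragraph{Conclusion.}
At high noise, batch estimation can have an advantage that no choice of online update rule removes. For a filter with small memory, the required sample size is essentially squared on Lotka--Volterra, and it can be raised to any integer power on other smooth systems. Our results are asymptotic and do not predict the errors in the particular experiments of \cite{RB19}. The batch bounds are attained by least squares over templates, and we have not shown that BCD-prox attains them. We also do not know whether Theorem~\ref{th:main} extends to two passes, or whether its gaps occur for polynomial vector fields with bounded trajectories.

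\end{document}
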